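# Bandit Learning with Positive Externalities and Infrequent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When satisfied users attract similar users, a platform can still find its best option quickly by keeping the user population balanced while it explores. The known way to do this inspects every reward as it arrives. We ask how often the platform really has to look. For two arms, we determine how many users are needed to identify the better arm with error probability $e^{-L}$ when rewards are inspected only $B$ times. The answer has a phase transition at externality exponent $\alpha=4$. Below 4, looking less often by a factor $r$ multiplies the number of users by at most an explicit power of $r$, and this power is sharp. From 4 onward, $O(L)$ looks allow $O(L)$ users, but $o(L)$ looks force $\Omega(L^3)$ users. The same threshold governs high-probability regret. We also show that a schedule fixed in advance achieves polylogarithmic regret in the regime where random exploration has linear regret.

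## 1 Introduction

On many platforms, users respond to one another faster than the operator responds to its data. Word of mouth acts continuously, while the allocation of traffic is revised at occasional reviews. An item that does well between two reviews attracts its own audience, which makes competing items harder to evaluate. This paper studies how the number of reviews limits what the platform can learn.

We use the multiarmed bandit model of Shah, Blanchet and Johari [1]. An arriving user likes an arm with probability proportional to the $\alpha$-th power of its initial popularity plus its past reward. Those authors show that uniformly random exploration has linear regret when $\alpha>1$. Their remedy, Balanced Exploration (BE), always explores the arm with the least reward so far. Random exploration looks at the data once, and BE looks after every user. What can be achieved in between?

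We consider experiments with at most $B$ batches that must find the best arm with error probability $\delta=e^{-L}$, and we write $n^*$ for the least number of users required. Without externalities, $n^*=\Theta(L)$ for every $B$.

With externalities, the platform faces a dilemma. An unpopular arm yields rewards slowly, so learning about it in few batches requires long batches. But a few early rewards in a long batch can make that arm far more popular than its rival. The platform must then repair the opposite imbalance, and it may overshoot again. We show that these overshoots can be damped exactly when $\alpha<4$.

The paper makes three contributions.

**Lower bounds.** Section 4 bounds $n^*$ from below by the value of a deterministic problem about sequences that we call *ladders*. The bound holds for any number of arms, and it allows randomization, adaptive batch lengths, and arbitrary interleaving within a batch.

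**Suboptimality of pre-planned exploration.** Section 5 shows that with $m$ arms the best schedule fixed in advance has length $L^{1+\alpha+\dots+\alpha^{m-1}}$, up to powers of $\ln L$. This is much longer than BE needs. Even so, the resulting regret improves on random exploration for every $\alpha>0$.

**Optimal algorithm.** Section 6 introduces Ladder Exploration, which matches the lower bound for two arms. For every $\alpha>0$ and every $B=\lceil L^\beta\rceil$ with $0\le\beta<1$, this determines $n^*$ up to a constant factor. Table 1 lists the main regimes.

| Number of batches | $0<\alpha\le1$ | $1<\alpha<4$ | $\alpha\ge4$ |
|---|---|---|---|
| $B=1$ | $\Theta(L^{1+\alpha})$ | $\Theta(L^{1+\alpha})$ | $\Theta(L^{1+\alpha})$ |
| $B=L^{1-o(1)}$ and $B=o(L)$ | $\Theta(L(L/B)^{\alpha})$ | $\Theta(L(L/B)^{g})$ | $L^{1+z+o(1)}$ |
| $B\ge CL$ | $\Theta(L)$ | $\Theta(L)$ | $\Theta(L)$ |

*Table 1: Users needed with two arms. Here $z=(\alpha+\sqrt{\alpha^2-4\alpha})/2\ge2$. The exponent $g=g(\alpha)$ is defined in Section 4 and diverges as $\alpha\uparrow4$.*

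## 2 Related work

The closest work is [1], from which we take the model, the BE algorithm, and the comparison with random exploration. It does not constrain how often rewards are inspected. Zhou et al. [2] use similar dynamics in a setting where the platform pays users to try arms. Faw, Caramanis and Hoffmann [3] study a bias that depends on each arm's share of past *pulls*, which a round-robin schedule keeps balanced without feedback. In Laroche et al. [4], rewards arrive in batches and past pulls affect the number of future users, rather than their preferences.

Limited adaptivity is well studied without externalities, both for regret [5, 6] and for best arm identification [7, 8, 9]. There, batches serve to adapt to unknown gaps or to discard many arms early. We fix the number of arms and the accuracy, so one batch would be optimal up to a constant in the classical model. All the dependence on $B$ found here comes from the externality.

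For uncontrolled nonlinear urns, the familiar threshold is $\alpha=1$, above which one color monopolizes the urn [10, 11]. Our threshold comes instead from the discriminant of $x^2-\alpha x+\alpha$. The same recurrence, with the inequality reversed, underlies classical lower bounds for linear search and online bidding [12, 13]. Our lower bounds also use the standard change of measure for bandits [14, 15].

## 3 Preliminaries

We first recall the model of [1], and then define batched experiments and regret.

### 3.1 Model

**Arms and rewards.** There are $m\ge2$ arms. At time $t$ the platform pulls an arm $I_t$ and receives a reward in $\{0,1\}$. We call a reward of 1 a *success*, and write $S_a(t)$ for the number of successes of arm $a$ up to time $t$.

**Arrivals with positive externalities.** Given the past, a pull of arm $a$ at time $t$ succeeds with probability $\mu_a\lambda_a(t)$, where
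$$\lambda_a(t)=\frac{(S_a(t-1)+\theta_a)^\alpha}{\sum_b (S_b(t-1)+\theta_b)^\alpha}.$$
The platform knows $\alpha>0$, the initial popularities $\theta_a>0$, and an accuracy $\Delta\in(0,1/4]$. The vector $\mu\in[\Delta,1]^m$ is unknown. Let $a^*$ be a best arm and let $\mu^*=\mu_{a^*}$.

**Levels and exposure.** We call $V_a=1+S_a$ the *level* of arm $a$, and we put $Z=1+\sum_aS_a$. Since $S_a+\theta_a$ is within a constant factor of $V_a$, and $Z/m\le\max_aV_a\le Z$, there is a constant $\gamma\ge1$ such that before every pull
$$\gamma^{-1}(V_a/Z)^\alpha\le\lambda_a\le\gamma\,(V_a/Z)^\alpha. \tag{1}$$
The *exposure* of arm $a$ is $\Lambda_a=\sum_{t:I_t=a}\lambda_a(t)$.

### 3.2 Batched experiments and regret

**Definition 1.** An *$(n,B)$-experiment* makes at most $n$ pulls in at most $B$ batches and then outputs an arm $\hat a$. At the start of a batch it chooses the length of the batch and its whole sequence of arms, using earlier rewards and internal randomness. It is *$\delta$-reliable* if $\mathbb P(\mu_{\hat a}\le\mu^*-\Delta)\le\delta$ for all $\mu\in[\Delta,1]^m$. We write $n^*(\delta,B)$ for the least $n$ for which a $\delta$-reliable $(n,B)$-experiment exists.

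Only the platform waits for the end of a batch. The probabilities $\lambda_a$ change after every success.

Throughout, $L=\ln(1/\delta)$ is assumed to exceed a sufficiently large constant. Positive constants $c,C$ may change from line to line. Unless stated otherwise, constants depend only on $m,\alpha,\theta,\Delta$.

**Regret.** In [1], the regret $R_T$ is the reward lost up to time $T$ against an oracle that always pulls $a^*$. We also use
$$\bar R_T=\sum_{t\le T}\big(\mu^*-\mu_{I_t}\lambda_{I_t}(t)\big).$$
The oracle earns at most $\mu^*T$ in expectation, so $\mathbb E[R_T]\le\mathbb E[\bar R_T]$. For $\alpha>1$ the two expectations differ by $O(1)$ [1, Proposition 1].

## 4 Lower bounds

We begin with the idea behind the bound. Put $r=L/B$. A run in which every batch is unlucky by a factor $e^{-cr}$ has probability about $e^{-cL}$, so for small $c$ a reliable experiment cannot ignore it. To count on progress, a batch must therefore give an arm exposure of order $r$.

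If that arm has level $K$ and its rival has level $M>K$, this takes about $r(M/K)^\alpha$ pulls. While $M$ is small compared with $L$, the experiment also cannot ignore the event that a constant fraction of these pulls succeed. The levels then become $M$ and $r(M/K)^\alpha$. Taking logarithms leads to the following definition.

**Definition 2 (Ladder).** For $\rho,h>0$, a *$(\rho,h)$-ladder* is a finite sequence $0=x_{-1}=x_0\le x_1\le\dots\le x_k$ with $x_k\ge h$ and
$$x_j\ge\rho+\alpha(x_{j-1}-x_{j-2}),\qquad 1\le j\le k. \tag{2}$$
Its *width* is $\max_j(x_j-x_{j-1})$. Let $D(\rho,h)$ be the infimum of the widths of all $(\rho,h)$-ladders.

The function $D$ is nondecreasing in each argument, and $D(s\rho,sh)=sD(\rho,h)$ for $s>0$. All proofs are given in the Appendix.

**Theorem 1.** For every $m\ge2$ there is a constant $\epsilon\in(0,1)$ such that $n^*(\delta,B)\ge\epsilon L$ for all $B$, and
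$$n^*(\delta,B)\ge\epsilon L\,\exp\Big\{\alpha D\big(\ln(\epsilon L/B),\,\ln(\epsilon L)\big)\Big\}\qquad\text{for }B\le\epsilon L/2.$$

To evaluate $D$, define
$$d_0=0,\qquad d_1=1,\qquad d_{j+1}=\alpha(d_j-d_{j-1}).$$
For $\alpha\ge4$ this sequence increases forever, and we let $z$ be the larger root of $x^2-\alpha x+\alpha$. For $\alpha<4$ it oscillates. In that case we let $p$ be the first index with $d_{p+1}\le d_p$, and we set $g=\alpha d_p$.

**Proposition 1.** Let $0<\rho\le h$ and $D=D(\rho,h)$.

1. We have $\rho\le D\le h$. If $\alpha\ge1$ and $\alpha\rho\ge h$, then $D=h$.
2. If $\alpha<4$, then $\min\{g\rho,h\}\le\alpha D\le g\rho$.
3. If $\alpha\ge4$, then $\alpha D\ge zh$, and $\alpha D/h\to z$ as $\rho/h\to0$.

The first values of $g$ are
$$g(\alpha)=\begin{cases}\alpha,&0<\alpha\le1,\\ \alpha^2,&1\le\alpha\le2,\\ \alpha^3-\alpha^2,&2\le\alpha\le(3+\sqrt5)/2,\\ \alpha^4-2\alpha^3,&(3+\sqrt5)/2\le\alpha\le3.\end{cases}$$
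As $\alpha\uparrow4$, we have $\ln g\sim2\pi\ln2/\sqrt{4-\alpha}$.

Thus for $\alpha<4$ a ladder can reach any height with steps of bounded size. For $\alpha\ge4$, some step must be a fixed fraction of the height, however small $\rho$ is.

## 5 Suboptimality of pre-planned exploration

We next consider experiments that look at the data only once, as random exploration does. All our algorithms aim to bring every arm to level
$$H=1+\lceil16\Delta^{-2}\ln(4m/\delta)\rceil=\Theta(L).$$
They then output an arm maximizing $S_a/\Lambda_a$, with $0/0=0$. Put $\kappa_j=1+\alpha+\dots+\alpha^{j-1}$, with $\kappa_0=0$, and write $\kappa=\kappa_m$.

**Definition 3 (Staggered Exploration).** In a single batch, for $j=1,\dots,m$ in turn, pull arm $j$ exactly
$$n_j=\big\lceil8\gamma\Delta^{-1}H(1+n_1+\dots+n_{j-1})^\alpha\big\rceil$$
times.

**Theorem 2.** Staggered Exploration is $\delta$-reliable and makes $O(L^\kappa)$ pulls. Conversely, for every $B$,
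$$n^*(\delta,B)\ge cL\Big(\frac{L}{B+\ln L}\Big)^{\kappa-1}.$$

Committing after this schedule gives the following regret.

**Proposition 2.** Suppose $\mu^*-\mu_b\ge\Delta$ for all $b\ne a^*$. Run Staggered Exploration with $\delta=1/T$, and then pull its output until time $T$.

1. If $0<\alpha<1$, then $\mathbb E[R_T]=O(T^{1-\alpha}\ln^{\alpha\kappa}T)$.
2. If $\alpha=1$, then $\mathbb E[R_T]=O(\ln^{m+1}T)$.
3. If $\alpha>1$, then $\mathbb E[R_T]=O(\ln^{\alpha\kappa+1-\alpha}T)$.

For integer $\theta_a$, the lower bounds for random-explore-then-commit in [1, Proposition 2] are, respectively, of order $T^{1-\alpha}\ln^{\alpha/(1-\alpha)}T$, a positive power of $T$, and $T$. Since $\kappa<1/(1-\alpha)$ when $\alpha<1$, Proposition 2 is strictly better in all three cases. In particular, a platform can avoid linear regret without any feedback during exploration.

## 6 Optimal algorithms

We now give an algorithm that plans for its overshoots, and then combine it with Theorem 1.

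### 6.1 Ladder exploration

The arms take turns climbing to prescribed targets. Each target is high enough to absorb the largest overshoot that one batch can cause.

Given $r>1$, call a sequence $1=K_{1-m}=\dots=K_0\le K_1\le\dots\le K_J$ *admissible* if $K_{J-m}<H\le K_{J-m+1}$ and the numbers
$$b_j=r\,(K_{j-1}/K_{j-m})^\alpha,\qquad 1\le j\le J,$$
satisfy $b_j\le K_j$ for all $j<J$.

**Definition 4 (Ladder Exploration).** Given an admissible sequence, run stages $j=1,\dots,J$, assigned to the arms in cyclic order. In stage $j$, as long as the level of its arm is below $\min\{K_j,H\}$, play a batch of $\lceil b_j\rceil$ pulls of that arm. Stop after stage $J$ or after $B$ batches, whichever comes first.

For two arms, the logarithms of the targets form a ladder.

**Theorem 3.** There is a constant $C$ for which the following hold.

1. If $m=2$ and $B\le L$, then $n^*(\delta,B)\le CL\exp\{\alpha D(\ln(CL/B),\ln(CL))\}$.
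2. If $\alpha\le1$ and $B\le L$, then $n^*(\delta,B)\le CL(L/B)^{\kappa-1}$.
3. If $B\ge CL$, then $n^*(\delta,B)\le CL$.

Part 3 uses the exploration rule of BE and is included for completeness. Part 2 and Theorem 2 give $n^*=\Theta(L(L/B)^{\kappa-1})$ for any number of arms when $\alpha\le1$ and $\ln L\le B\le L$.

### 6.2 The phase transition

The next theorem is the main result of the paper.

**Theorem 4.** Let $m=2$, and let $\epsilon$ be as in Theorem 1.

1. For fixed $\beta\in[0,1)$ and $B=\lceil L^\beta\rceil$, we have $n^*=\Theta\big(L^{1+\alpha D(1-\beta,1)}\big)$, with constants that may depend on $\beta$.
2. If $\alpha>1$ and $B\le L^{1-1/\alpha}$, then $n^*=\Theta(L^{1+\alpha})$.
3. If $\alpha<4$ and $L^{1-1/g}\le B\le L$, then $n^*=\Theta\big(L(L/B)^g\big)$.
4. If $\alpha\ge4$ and $B\le\epsilon L/2$, then $n^*\ge(\epsilon L)^{1+z}$. If in addition $B=L^{1-o(1)}$, then $n^*=L^{1+z+o(1)}$.

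Part 2 says that for $\alpha>1$, as many as $L^{1-1/\alpha}$ looks are no better than one, up to a constant. Part 4 and Theorem 3 say that for $\alpha\ge4$, reducing the number of looks by a constant factor raises the number of users from order $L$ to at least order $L^3$.

### 6.3 High-probability regret

Let $m=2$ and $\alpha>1$. A *$B$-look policy* plays at most $B$ batches and then follows an infinite sequence of arms chosen at its last look. Let $\mathcal R^*(\delta,B)$ be the infimum of those $x$ for which some $B$-look policy satisfies $\mathbb P(\bar R_\infty>x)\le\delta$ whenever $|\mu_1-\mu_2|\ge\Delta$.

**Theorem 5.** In this setting $\mathcal R^*(\delta,B)\ge c\,n^*(\delta,B)$. Moreover:

1. If $B\ge CL$, then $\mathcal R^*=\Theta(L)$.
2. If $\alpha<4$ and $L^{1-1/(g+1)}\le B\le L$, then $\mathcal R^*=\Theta\big(L(L/B)^g\big)$.
3. If $\alpha\ge4$ and $B\le\epsilon L/2$, then $\mathcal R^*=\Omega(L^{1+z})$.

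With $\delta=1/T$, part 1 gives expected regret $O(\ln T)$ on these instances, which is below the order $\ln^\alpha T$ reported in [1]. The reason is that the loss after commitment is of order $\sum_v(L/v)^\alpha$, and this sum starts at $v=\Theta(L)$ rather than at $v=1$. None of our proofs relies on the bounds of [1].

## 7 Discussion and conclusions

With positive externalities, feedback serves to control the user population as well as to estimate the arms. Three lessons follow.

1. A platform that cannot monitor its experiment should test items one after another, giving later items much longer runs.
2. With two items and $\alpha<4$, monitoring and traffic can be traded against each other at a polynomial rate.
3. For $\alpha\ge4$, any experiment with $n$ users and $B$ looks has error probability at least $\exp\{-C(B+n^{1/(1+z)})\}$ on some instance. Additional traffic is then a poor substitute for monitoring.

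Two questions remain open. First, for $m\ge3$ and $\alpha>1$ we do not determine the full tradeoff. The barrier for $\alpha\ge4$ holds for every $m$, but with more arms it may begin earlier. Second, our lower bounds concern a hard cap on the number of looks and events of probability about $\delta$. They do not determine the best *expected* regret with $B$ looks.

## 8 Appendix

We use the Chernoff bound in the following form. If each of $q$ trials succeeds with conditional probability at least $\sigma$, then the number of successes is at most $q\sigma/2$ with probability at most $e^{-q\sigma/8}$.

### 8.1 Proof of Theorem 1

Let $\mathbb P_0$ be the law under which all means equal $1/2$. Fix the internal randomness of the experiment. A *script* is a rule that labels each pull as a forced success, a forced failure, or free. It may use the past and the entire schedule of the current batch.

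Let $Q$ be the law under which forced outcomes occur surely and free pulls behave as under $\mathbb P_0$. Define the *cost* of a history by
$$W=\sum_{\text{forced successes}}\ln\frac{2}{\lambda_{I_t}(t)}\;+\sum_{\text{forced failures}}\lambda_{I_t}(t).$$

**Lemma 1.** Consider a $\delta$-reliable experiment. Suppose that for each value of its internal randomness there is a script such that, with $Q$-probability at least $1/2$, we have $W\le u$ and some arm has no free pull. Then $L\le4u+\ln(4m)$.

*Proof.* Let $E_a$ be the event that $S_a+\Lambda_a\le3u$ at the end of the experiment. A forced success costs at least $\ln2>2/3$ and adds at most 2 to $S_a+\Lambda_a$. Hence an arm with no free pull has $S_a+\Lambda_a\le3W$.

Since $1-\lambda/2\ge e^{-\lambda}$ on $[0,1]$, every history $\omega$ satisfies $\mathbb P_0(\omega)\ge e^{-W}Q(\omega)$. Averaging over the internal randomness gives $\mathbb P_0(\bigcup_aE_a)\ge e^{-u}/2$.

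Now change $\mu_a$ to $1/4$ or to $3/4$. A success of arm $a$ multiplies the likelihood ratio against $\mathbb P_0$ by at least $1/2\ge e^{-1}$. A failure multiplies it by at least
$$\frac{1-3\lambda/4}{1-\lambda/2}\ge1-\lambda/2\ge e^{-\lambda}.$$
So on $E_a$ both likelihood ratios are at least $e^{-3u}$. The output $a$ is an error in the first instance, and every other output is an error in the second. Therefore $\mathbb P_0(E_a)\le2e^{3u}\delta$. Summing over $a$ proves the lemma. ∎

Forcing every pull to fail gives $W\le n$. This proves $n^*\ge\epsilon L$ for any $\epsilon\le1/8$.

For the second bound, put $\ell=\epsilon L$, $r=\ell/B\ge2$ and $D=D(\ln r,\ln\ell)$. Suppose that a $\delta$-reliable experiment has $n\le\ell e^{\alpha D}$. We construct a script that satisfies Lemma 1 with $u=C\ell$, where $C$ does not depend on $\epsilon$. For small $\epsilon$ this is a contradiction.

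**The script.** The script maintains an arm called the *laggard* and an upper bound $K$ on its level. It stops when the experiment stops. Put $\sigma=2^{-\alpha-1}/\gamma$.

*Opening.* Force failures until the first batch in which some arm is scheduled at least $\lceil r\rceil$ times. Take the shortest initial part of that batch containing $\lceil r\rceil$ pulls of one arm. In this part, force that arm to succeed and all others to fail. Make another arm the laggard, and set $K=1$.

Then repeat the following, where $M$ denotes the value of $Z$ at the start of the repetition.

*Closing.* If $\ln(M/K)\ge D$, force the laggard to fail for the rest of the experiment and leave all other pulls free.

*Segment.* Otherwise, put $y=r(M/K)^\alpha$ and $q=\lceil8y/\sigma\rceil$. The next segment runs until the laggard has received $q$ further pulls, or the other arms together have received $M$ further pulls, or the batch ends, whichever comes first. Its schedule is known when it starts. There are two cases.

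- If the segment contains fewer than $q$ pulls of the laggard, call it *quiet*. Force the laggard to fail and all other arms to succeed.
- Otherwise call it a *surge*. Force the other arms to fail. Force the laggard to succeed while its level is below $\ell$, and leave its remaining pulls free. If it collects fewer than $y$ successes in the segment, abandon the script and leave all later pulls free. Otherwise set $K=M$ and make another arm the laggard.

The new laggard has level at most $M$, so $K$ remains a valid bound.

**Lemma 2.** At the start of every segment, $M<\ell$ and $y>M$.

*Proof.* Let $x_0=0,x_1,\dots,x_{j-1}$ be the logarithms of the values taken so far by $K$, and let $x_j=\ln M$. This sequence is strictly increasing. The opening gives $x_1\ge\ln r$, and each completed surge leaves $Z$ at least as large as its value of $y$. Hence (2) holds with $\rho=\ln r$. All increments are smaller than $D$, because the closing has not begun.

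If $M\ge\ell$, this sequence is a $(\ln r,\ln\ell)$-ladder of width less than $D$, which is impossible.

If $y\le M$, then $x_j\ge\ln r+\alpha(x_j-x_{j-1})$. We can then extend the sequence by equal steps of size $x_j-x_{j-1}$ until it passes $\ln\ell$, and (2) continues to hold. This again gives a ladder of width less than $D$. ∎

**Free pulls.** Before the closing, free pulls occur only in a surge that brings the laggard to level at least $\ell$. Whether a surge has free pulls is known at its start, and by Lemma 2 such a surge is the last segment.

At these free pulls the other arms have fewer than $\ell$ successes in total, so $Z$ is at most twice the level of the pulled arm. By (1), each free pull succeeds with probability at least $\sigma$. The script is therefore abandoned with probability at most $e^{-y}\le e^{-2}$. If it is not abandoned, the final laggard has no free pull. If the experiment ends during the opening, no arm has one.

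**Cost.** Assume that the script is not abandoned. Before every forced success we have $Z\le2\ell$, by Lemma 2 and because $\lceil r\rceil\le2\ell$. Each arm succeeds at most once at each level. By (1), the forced successes cost at most
$$m\sum_{1\le v\le2\ell}\Big(\ln(2\gamma)+\alpha\ln\frac{2\ell}{v}\Big)\le2m\ell\,\big(\ln(2\gamma)+\alpha\big).$$
The forced failures are of four kinds.

- The opening contains at most $Bm\lceil r\rceil\le2m\ell$ pulls.
- The failures in a quiet segment cost at most $(8y/\sigma)\gamma(K/M)^\alpha=8\gamma r/\sigma$. At most $B$ quiet segments end a batch. Every other quiet segment adds $M\ge r$ to $Z$, and segments start only while $Z<\ell=Br$. So there are at most $2B$ quiet segments, and their failures cost at most $16\gamma\ell/\sigma$.
- A surge contains fewer than $M$ forced failures. It at least doubles $Z$, since $y>M$. As $M<\ell$, the failures in all surges cost at most $2\ell$.
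- The closing costs at most $n\gamma e^{-\alpha D}\le\gamma\ell$.

Thus $W\le C\ell$, which completes the proof. ∎

### 8.2 Proof of Proposition 1

Given a ladder, put $s_j=x_j-\alpha(x_{j-1}-x_{j-2})\ge\rho$. Solving this linear recurrence gives
$$x_j=\sum_{i=1}^js_i\,d_{j-i+1},\qquad \alpha(x_j-x_{j-1})=\sum_{i=1}^js_i\,d_{j-i+2}. \tag{3}$$
Summing the recurrence for $d$ gives
$$d_1+\dots+d_j=1+\alpha d_{j-1}. \tag{4}$$

*Part 1.* Every ladder has $x_1\ge\rho$, and the single step $x_1=h$ is a ladder. Hence $\rho\le D\le h$. A ladder with one step has width at least $h$. If $\alpha\ge1$, any longer ladder has $x_2-x_1\ge\rho+(\alpha-1)x_1\ge\alpha\rho$. This proves the second claim.

*Part 2.* Write $\alpha=4\cos^2\phi$ with $0<\phi<\pi/2$. Then
$$d_j=\alpha^{(j-1)/2}\,\frac{\sin(j\phi)}{\sin\phi}.$$
Since $d_{j+1}\le d_j$ exactly when $d_{j+2}\le0$, we have $p=\lceil\pi/\phi\rceil-2$ and $d_0<d_1<\dots<d_p$.

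For a ladder with $k\ge p$, (3) gives
$$x_p-x_{p-1}=\sum_{i=1}^ps_i(d_{p-i+1}-d_{p-i})\ge\rho d_p.$$
For a ladder with $k<p$, (3) gives $\alpha(x_k-x_{k-1})\ge x_k\ge h$. Together these prove the lower bound.

For the upper bound, take the increments $x_j-x_{j-1}=\rho\,d_{\min\{j,p\}}$ and stop upon reaching $h$. By (4), condition (2) holds with equality for $j\le p$. For $j>p$, we use $d_{p+1}\le d_p$ to get
$$x_j\ge\rho(d_1+\dots+d_{p+1})=\rho+\alpha\rho d_p,$$
which is (2). The width is at most $\rho d_p$.

The asymptotic formula for $g$ in Section 4 follows from the expression for $d_p$, the identity $4-\alpha=4\sin^2\phi$, and the bounds $\pi-2\phi\le p\phi<\pi-\phi$.

*Part 3.* Let $z'\in(1,z]$ be the other root. Then $d_j=\sum_{i=0}^{j-1}z^i(z')^{j-1-i}$ and $d_{j+1}=zd_j+(z')^j$. Consequently
$$z\le d_{j+1}/d_j\le z+z'/j.$$
By (3), every ladder satisfies $\alpha(x_k-x_{k-1})\ge zx_k\ge zh$.

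Conversely, fix $k$, and take $s_1=\rho+h/d_k$ and $s_2=\dots=s_k=\rho$. This defines a ladder with
$$\alpha(x_j-x_{j-1})=\alpha\rho d_j+hd_{j+1}/d_k\le\alpha\rho d_k+h(z+z'/k).$$
Let $\rho/h\to0$ and then $k\to\infty$. ∎

### 8.3 Proof of Theorem 2

We first justify the output rule shared by all our algorithms.

**Lemma 3.** In any experiment, the probability that all levels end at $H$ or above and $\hat a\in\arg\max_aS_a/\Lambda_a$ satisfies $\mu_{\hat a}\le\mu^*-\Delta$ is at most $\delta/2$.

*Proof.* For every real $s$, the process $\exp\{sS_a-(e^s-1)\mu_a\Lambda_a\}$ is a nonnegative supermartingale started at 1. Put $\eta=\Delta/4$. By optional stopping, Markov's inequality and a union bound, with probability at least $1-\delta/2$ the final values satisfy
$$sS_a-(e^s-1)\mu_a\Lambda_a<\ln(4m/\delta)\qquad\text{for all }a\text{ and }s=\pm\eta.$$
If $V_a\ge H$, the right side is at most $\eta^2S_a$. Using $e^\eta-1\le\eta+\eta^2$ and $1-e^{-\eta}\ge\eta-\eta^2$, we obtain
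$$\frac{1-\eta}{1+\eta}<\frac{\mu_a\Lambda_a}{S_a}<\frac{1+\eta}{1-\eta}.$$
When this holds for all arms, $\mu_{\hat a}>(1-4\eta)\mu^*\ge\mu^*-\Delta$. ∎

**Upper bound.** While arm $j$ is being pulled, $V_j/Z\ge1/(1+n_1+\dots+n_{j-1})$. By (1) and the Chernoff bound, it fails to reach level $H$ with probability at most $e^{-H}\le\delta/(4m)$. Lemma 3 gives reliability, and induction gives $n_j=O(L^{\kappa_j})$.

**Lower bound.** We will choose a small $\eta\in(0,1)$, then a large $r_0\ge1/\eta$, and then a small $\epsilon'\in(0,1)$. Put
$$r=\frac{\epsilon'L}{B+\ln L},\qquad y_j=(\eta r)^{\kappa_j},$$
so that $y_0=1$ and $y_j=\eta ry_{j-1}^\alpha$. If $r<r_0$, the claim follows from $n^*\ge\epsilon L$. Otherwise, suppose that a $\delta$-reliable experiment has
$$n\le\epsilon'Ly_{m-1}^\alpha=\epsilon'L(\eta r)^{\kappa-1}\le L^\kappa.$$

We use the following script. All arms start *blocked*, which means that their pulls are forced failures. Once an arm is *released*, its pulls are free.

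While at least two arms are blocked, time is divided into segments. At the start of a segment, let $M$ and $v_b$ be the current values of $Z$ and $V_b$. Give each blocked arm a quota of $\lceil rM^\alpha\rceil$ pulls, and each released arm $b$ a quota of $\lceil\eta v_b(M/v_b)^\alpha\rceil$ pulls. The segment ends when some quota is met or the batch ends. If the schedule shows that the segment will end with a blocked arm meeting its quota, release that arm at the start of the segment. The last blocked arm is never released.

*Step 1: each release raises $Z$.* Suppose the $j$-th release starts with $M\ge y_{j-1}$. We show that its segment ends with $Z\ge y_j$, except with probability at most $1/(4m)$. We may assume $M<y_j$.

A previously released arm $b$ has fewer than $\eta v_b(M/v_b)^\alpha$ pulls in this segment. Until its level doubles, each succeeds with probability at most $\gamma(2v_b/M)^\alpha$. By Markov's inequality, its level doubles with probability at most $2^\alpha\gamma\eta$.

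As long as no such arm has doubled, $Z\le v+2M$, where $v$ is the level of the newly released arm. Count the pulls of the new arm until it reaches level $y_j$, another arm doubles, or the segment ends. By (1), this count has expectation at most
$$\sum_{1\le v<y_j}2\gamma\,(1+2M/v)^\alpha\le C\big(y_j+M^\alpha(1+\ln y_j)\big).$$
For $\alpha<1$, this uses $M^\alpha y_j^{1-\alpha}\le y_j$.

Since $y_j\le\eta rM^\alpha$, the count reaches the quota with probability at most $C(\eta+(1+\kappa\ln r)/r)$. Taking $\eta$ small and $r_0$ large completes this step.

*Step 2: there are few segments.* At most $B$ segments end a batch, and fewer than $m$ are releases. In at most $m\log_2(n+1)$ segments does some arm double its level.

In every other segment, a released arm $b$ meets its quota while $V_b<2v_b$ and $Z\le2M$. By (1), such a segment contributes at least $2^{-\alpha-1}\eta/\gamma$ to
$$\Xi=\sum_{\text{free pulls}}\lambda_{I_t}(t)/V_{I_t}(t-1).$$
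A free pull succeeds with probability $\lambda_{I_t}(t)/2$, and each arm succeeds at most once at each level. Hence $\mathbb E_Q[\Xi]\le2m(1+\ln n)$. With probability at least $3/4$, there are therefore at most $C(B+\ln L)$ segments.

*Step 3: the cost is small.* Blocked arms have level 1, so each segment costs at most $m\lceil rM^\alpha\rceil\gamma M^{-\alpha}\le2m\gamma r$. By Step 1, with probability at least $3/4$ every release that occurs raises $Z$ to its target. In that case the pulls after the $(m-1)$-th release segment, if any, cost at most $n\gamma y_{m-1}^{-\alpha}\le\gamma\epsilon'L$.

Thus $W\le C\epsilon'L$ with probability at least $1/2$, where $C$ does not depend on $\epsilon'$. Some arm has no free pull, so for small $\epsilon'$ this contradicts Lemma 1. ∎

### 8.4 Proof of Proposition 2

Suppose that $a^*$ is pulled forever, starting from a state with $V_{a^*}=v_0$ and $Z=Z_0$. Let $\pi_v$ be the value of $\lambda_{a^*}$ at level $v$. The numbers $\tau_v$ of rounds spent at the successive levels are independent geometric variables with means $1/(\mu^*\pi_v)$. The contribution of these rounds to $\bar R_\infty$ is
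$$\sum_{v\ge v_0}\mu^*(1-\pi_v)\tau_v,\qquad\text{where}\quad\frac{1-\pi_v}{\pi_v}\le C\Big(\frac{Z_0}{v}\Big)^\alpha. \tag{5}$$

With probability at least $1-1/T$, Staggered Exploration outputs $a^*$ and ends with $v_0\ge H$. It always ends with $Z_0\le CL^\kappa$, where $L=\ln T$. Only levels up to $T$ contribute by time $T$. Therefore
$$\mathbb E[R_T]\le\mathbb E[\bar R_T]\le CL^\kappa+1+CL^{\alpha\kappa}\sum_{v=H}^{T}v^{-\alpha}.$$
In the three cases, the sum is $O(T^{1-\alpha})$, $O(\ln T)$ and $O(L^{1-\alpha})$. The resulting bound on the last term dominates the other terms in each case. ∎

### 8.5 Proof of Theorem 3

If $B<4m$, parts 1 and 2 follow from Theorem 2 and the bound $D(\rho,h)\ge\rho$. Assume now that $4m\le B\le L$, and set
$$c_0=\Delta\gamma^{-1}(3m)^{-\alpha},\qquad r=\frac{32mH}{c_0B}=\Theta(L/B).$$

**Lemma 4.** For any admissible sequence, Ladder Exploration brings all arms to level at least $H$ with probability at least $1-\delta/2$. It makes at most $2B\max_jb_j$ pulls, and no level exceeds $H+2\max_jb_j$.

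*Proof.* The last two claims hold because $\lceil b_j\rceil\le2b_j$ and a batch is played only on an arm whose level is below $H$.

In a stage $j<J$, the level of the assigned arm either does not change or ends below $K_j+\lceil b_j\rceil\le3K_j$. Hence throughout any stage $j\le J$, all the other arms have level at most $3K_{j-1}$. The assigned arm has level at least $\min\{K_{j-m},H\}=K_{j-m}$. By (1), each of its pulls succeeds with probability at least $c_0(K_{j-m}/K_{j-1})^\alpha$.

Call a batch *good* if it has at least $c_0r/2=16mH/B$ successes. Given the past, a batch fails to be good with probability at most $e^{-c_0r/8}$. Each arm can have at most $\lceil B/(16m)\rceil$ good batches, so there are at most $B/16+m<B/2$ good batches in all.

If the stages are unfinished after $B$ batches, at least $B/2$ of those batches were not good. Since $B\le H$, this has probability at most
$$2^Be^{-c_0rB/16}=2^Be^{-2mH}\le e^{-H}\le\delta/2.$$
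If the stages do finish, then every arm has reached level $H$, because each of the last $m$ stages has target $H$. ∎

By Lemmas 3 and 4, Ladder Exploration is $\delta$-reliable. It remains to choose the targets.

*Part 1.* Take a $(\ln r,\ln H)$-ladder of width at most $D(\ln r,\ln H)+1$, and cut it at the first index $k$ with $x_k\ge\ln H$. Put $K_j=e^{x_j}$ for $j\le k$, together with $J=k+1$ and $K_J=K_k$. By (2), this sequence is admissible, and
$$\max_jb_j\le r\exp\{\alpha D(\ln r,\ln H)+\alpha\}.$$
The claim follows from $Br=O(L)$ and the monotonicity of $D$.

*Part 2.* Put $K_j=r^{\kappa_j}$ for $1\le j\le m$, then $K_j=r^\kappa$ for $m<j<2m$, and $K_j=r^{1/(m-1)}K_{j-1}$ for $j\ge2m$. We bound $b_j$ in three ranges.

- For $j\le m$, we have $b_j=K_j$.
- For $m<j\le2m$, we have $b_j\le r^{1+\alpha(\kappa-1)}\le r^\kappa$, because $\alpha\le1$.
- For $j>2m$, we have $b_j\le r^{1+\alpha}\le r^\kappa$.

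Cut the sequence at the first $J$ with $K_{J-m+1}\ge H$. It is admissible, and the experiment makes at most $2Br^\kappa=O(L(L/B)^{\kappa-1})$ pulls.

*Part 3.* Use batches of one pull, and always pull an arm of least level. Levels then differ by at most one, so every pull succeeds with probability at least $c_0$. After $\lceil8mH/c_0\rceil$ pulls, all levels are at least $H$, except with probability at most $e^{-mH}\le\delta/2$. Lemma 3 completes the proof. ∎

### 8.6 Proof of Theorem 4

*Part 1.* The arguments of $D$ in Theorems 1 and 3 equal $(1-\beta)\ln L$ and $\ln L$ up to factors $1+O(1/\ln L)$. By monotonicity and homogeneity, both values of $D$ equal $D(1-\beta,1)\ln L+O(1)$.

*Part 2.* The upper bound is Theorem 2. Since $n^*$ is nonincreasing in $B$, the lower bound follows from part 1 with $\beta=1-1/\alpha$. Here $D(1/\alpha,1)=1$ by Proposition 1(1).

*Part 3.* The upper bound follows from Theorem 3(1) and Proposition 1(2). For $B\le\epsilon L/2$, Theorem 1 and Proposition 1(2) give
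$$n^*\ge\epsilon L\min\{(\epsilon L/B)^g,\epsilon L\}\ge cL(L/B)^g,$$
because $(L/B)^g\le L$. For larger $B$, the bound $n^*\ge\epsilon L$ suffices.

*Part 4.* Apply Proposition 1(3) in Theorems 1 and 3. For the upper bound, note that $\ln(CL/B)/\ln(CL)\to0$ when $B=L^{1-o(1)}$. ∎

### 8.7 Proof of Theorem 5

**Lower bounds.** Suppose a $B$-look policy guarantees $\mathbb P(\bar R_\infty>x)\le\delta$, and let $n=\lfloor2x/\Delta\rfloor+1$. Each pull of the worse arm adds at least $\Delta$ to $\bar R_\infty$. So with probability at least $1-\delta$, the better arm receives a strict majority of the first $n$ pulls.

The majority arm is known by round $n$ or by the last look, whichever comes first. Stopping at that point and returning this arm gives a $\delta$-reliable $(n,B)$-experiment, since instances with gap below $\Delta$ impose no requirement. Hence $n^*\le2x/\Delta+1$. All the lower bounds now follow from Theorems 1 and 4.

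**Upper bounds.** Run the experiment from Theorem 3(3) for part 1, or from Theorem 3(1) for part 2, with $\delta/2$ in place of $\delta$. Then pull its output forever. The regret during the experiment is at most its length, which has the claimed order.

The experiment always ends with $Z_0\le CL$. For part 1 this is immediate. For part 2 it follows from Lemma 4, since $\max_jb_j\le C(L/B)^{1+g}\le CL$. With probability at least $1-\delta/2$, the experiment also outputs $a^*$ and ends with $v_0\ge H$. We condition on such an outcome.

In (5), the weights $w_v=\mu^*(1-\pi_v)$ lie in $[0,1]$. Since $\alpha>1$, they satisfy
$$\sum_{v\ge v_0}w_v\le C\sum_{v\ge H}(L/v)^\alpha\le CL.$$
Also $\mu^*\pi_v\ge c$ for all $v\ge v_0$, so there is a constant $s>0$ with $\mathbb E[e^{s\tau_v}]\le2$. Jensen's inequality gives $\mathbb E[e^{sw_v\tau_v}]\le2^{w_v}$. By independence,
$$\mathbb P\Big(\sum_vw_v\tau_v>x\Big)\le2^{CL}e^{-sx}.$$
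This is at most $\delta/2$ for some $x=O(L)$, which completes the proof. ∎
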